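# Which layers of a hierarchical clustering can be significant? Exact limits in high dimension and low sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significance methods for hierarchical clustering try to decide which layers of a dendrogram reflect the population. We determine which layers any method can certify for spherical Gaussian mixtures with a fixed number of groups, at the critical separation, when the dimension is much larger than the sample size. A finite-dimensional variational problem assigns to each mixture a tree of partitions, whose layers appear at finitely many thresholds. Away from these thresholds, samples from two mixtures are mutually contiguous if the mixtures agree up to an orthogonal map after pruning at the current layer. Otherwise they are asymptotically singular. We then construct a U-statistical lower confidence bound for the number of clusters that is valid for every distribution. For centred mixtures with independent standardized sub-Gaussian noise coordinates, it reaches the current layer without knowing the mixture. The procedure is not computationally efficient.

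## 1 Introduction

A hierarchical algorithm returns a full dendrogram whether or not the population has any structure. In high dimension low sample size (HDLSS) data, the coarse splits may be real while the fine ones are noise. How far down the tree can significance be established?

Liu et al. (2008) and Kimes et al. (2017) test splits against a Gaussian null, and Chakravarti et al. (2019) use relative tests of fit. Unimodal nulls are considered by Helgeson and Bair (2016) and Guo and Shah (2023). Valk and Cybis (2018), our starting point, maximize a U-statistic contrasting between-group and within-group distances, and apply the resulting test recursively. On the same data sets they find many more clusters than the Gaussian approach does. None of these works determines how many clusters a valid method could find.

Sharp limits are known for the first split. Lesieur et al. (2016) and Banks et al. (2018) study the onset of clustering, and Lelarge and Miolane (2019) give the estimation threshold in low-rank matrix models. Below that threshold, El Alaoui, Krzakala and Jordan (2020) prove contiguity to noise in rank one. Mossel, Sly and Sohn (2024) do so for sparse block models. These contiguity theorems have a null hypothesis with no structure. For any later split, the null contains coarser clusters whose labels are only partly recoverable. Revealing those labels can move the threshold, so the problem does not reduce to the first split.

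We solve the problem at every layer for spherical Gaussian mixtures. The main result, Theorem 2, shows that what can be consistently learned about a mixture is exactly its pruned version. The new step in the proof is to show that resampling the fine structure leaves the posterior mean essentially unchanged. The fine structure then acts on the posterior as an independent, subcritical perturbation. Theorems 3 and 4 show that the same layers can be certified with no assumption at all under the null.

Section 2.1 defines the tree and Section 2.2 states the classification. Sections 2.3 and 2.4 present the procedure. Section 3 applies the results to specific designs. Proofs are in the supplementary material that follows.

## 2 Methods

### 2.1 The significance tree

Fix a centred distribution $\pi=\sum_{k\le K}p_k\delta_{c_k}$ on $\mathbb R^d$, with distinct centres $c_k$, positive weights and covariance $\Sigma$. We observe $n$ i.i.d. vectors in $\mathbb R^L$,

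$$X_i=\sqrt s\,U\theta_i+\xi_i,\qquad \theta_i\sim\pi,\qquad s=\sqrt{\lambda L/n},\qquad n\to\infty,\quad L/n\to\infty. \tag{1}$$

Here $U$ is an $L\times d$ matrix with orthonormal columns, and $\xi_i$ is independent of $\theta_i$. For a given population, the constant $\lambda>0$ is proportional to the sample size. The noise is *standard* if its coordinates are independent, centred, of unit variance and uniformly sub-Gaussian. It is *Gaussian* if $\xi_i\sim N(0,I_L)$.

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a $d\times d$ matrix $\Gamma\succeq0$, let $y=\Gamma^{1/2}\theta+G$, where $\theta\sim\pi$ and $G\sim N(0,I_d)$ are independent. Define

$$\psi(\Gamma)=\mathbb E\log\sum_kp_k\,e^{\langle y,\Gamma^{1/2}c_k\rangle-c_k^\top\Gamma c_k/2},\qquad \Phi_\lambda(Q)=\psi(\lambda Q)-\frac\lambda4|Q|^2\quad(Q\succeq0).$$

This is the potential of Lelarge and Miolane (2019). We use the range of its maximizers.

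**Theorem 1.** There are numbers $0=\lambda_0<\lambda_1<\dots<\lambda_\ell<\lambda_{\ell+1}=\infty$ and subspaces

$$\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_\ell=\operatorname{span}(c_1,\dots,c_K)$$

such that every maximizer of $\Phi_\lambda$ has range $V_j$ when $\lambda_j<\lambda<\lambda_{j+1}$. The orthogonal projections onto these subspaces satisfy $\mathbb E[\theta\mid P_{V_j}\theta]=P_{V_j}\theta$.

Proof: See Section S1.

Group together the centres that have the same projection on $V_j$. This gives nested partitions of $\{1,\dots,K\}$, which we call the *significance tree*. We call $\lambda_1,\dots,\lambda_\ell$ its *thresholds*.

For $\lambda_j<\lambda<\lambda_{j+1}$, let $k(\lambda)$ be the number of blocks in layer $j$. Let $\pi^\lambda$ be the law of $P_{V_j}\theta$. By Theorem 1, this *pruned mixture* merges the groups of each block at their centroid.

### 2.2 Only the pruned mixture can be identified

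Let $\mathbb P_\pi$ be the law of the sample (1) with Gaussian noise and uniformly distributed $U$. A statistic based on distances or inner products has the same law under $\mathbb P_\pi$ as it has for any fixed $U$.

**Theorem 2.** Let $\pi,\pi'$ be centred and finitely supported on $\mathbb R^d$. Suppose that $\lambda$ is a threshold of neither.

1. If an orthogonal map carries $\pi^\lambda$ to $(\pi')^\lambda$, then $\mathbb P_\pi$ and $\mathbb P_{\pi'}$ are mutually contiguous. Each is also mutually contiguous with $\mathbb P_{\pi^\lambda}$.
2. Otherwise, some test distinguishes $\mathbb P_\pi$ from $\mathbb P_{\pi'}$ with both error probabilities tending to zero.

Proof: See Sections S2 and S3.

**Corollary.** Suppose that $\lambda$ is not a threshold of $\pi$. Let $\widetilde K$ be any statistic that exceeds the true number of groups with probability at most $\alpha_n$, under every Gaussian mixture with identity component covariances. If $\alpha_n\to0$, then $\mathbb P_\pi(\widetilde K>k(\lambda))\to0$. If $\alpha_n=\alpha<1$, then $\limsup\mathbb P_\pi(\widetilde K>k(\lambda))<1$.

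Indeed, $\mathbb P_{\pi^\lambda}(\widetilde K>k(\lambda))\le\alpha_n$, and the two claims follow from the two directions of contiguity.

### 2.3 A U-statistic bound valid for every distribution

For any law $F$ on $\mathbb R^L$, let $\kappa(F)$ be the least $k$ such that every one-dimensional projection of $F$ is a mixture of at most $k$ unimodal laws. A mixture of $k$ log-concave laws, with arbitrary covariances, has $\kappa\le k$. This is a projection version of the unimodal category of Baryshnikov and Ghrist (2011). Following Donoho (1988), we seek a one-sided confidence bound.

Fix a measurable map $h:\mathbb R^L\to\mathbb R^L$. Let $X_1,\dots,X_r$ and $X'_1,\dots,X'_m$ be i.i.d. from $F$, with $r\ge2$. Put

$$H_{ij}=\langle X_i,h(X'_j)\rangle,\qquad \hat\varphi(t)=\frac1r\sum_{i=1}^r\prod_{j=1}^m(1+\mathrm itH_{ij}).$$

This is a two-sample U-statistic. The sum $\sum_jH_{ij}$ projects $X_i$ on a noisy direction, and the product removes the effect of that noise from the characteristic function. The product form goes back to McLeish (1974). Related ideas are the deconvolution of principal components under Gaussian noise (Zhong, Su and Fan, 2022) and inference about a direction that cannot itself be estimated (Kong and Valiant, 2018).

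Model assumptions are replaced by the observable event

$$\mathcal E=\Big\{\max_{i,j}|H_{ij}|\le\tfrac1r,\quad \max_i\sum_jH_{ij}^2\le1,\quad \max_{i\ne i'}\Big|\sum_jH_{ij}H_{i'j}\Big|\le\tfrac1r\Big\}.$$

For $T=\frac14\sqrt{\log r}$, a level $\alpha$ and a bandwidth $b>0$, set

$$\hat p_b(u)=\frac1{2\pi}\int_{-T}^Te^{-\mathrm itu-b^2t^2/2}\hat\varphi(t)\,dt,\qquad \eta_b=\frac{9T}{\alpha r^{1/8}}+\frac1\pi\int_T^\infty e^{-b^2t^2/2}dt .$$

On $\mathcal E$, let $\hat k$ be the supremum of those $k\ge2$ for which some $b$ and some points $u_1<u_1'<u_2<\dots<u'_{k-1}<u_k$ satisfy

$$\min_i\hat p_b(u_i)-\eta_b>2\big(\max_i\hat p_b(u_i')+\eta_b\big). \tag{2}$$

Set $\hat k=1$ if there is no such $k$ or if $\mathcal E$ fails.

**Theorem 3.** For all $F,h,L,m$ and $r\ge2$ there is a vector $w$ with the following property. Let $p_b$ be the density of $\langle w,X\rangle+N(0,b^2)$, where $X\sim F$. With probability at least $1-\alpha$, either $\mathcal E$ fails or $\sup_u|\hat p_b(u)-p_b(u)|\le\eta_b$ for all $b>0$. Consequently $\mathbb P(\hat k>\kappa(F))\le\alpha$.

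Proof: See Section S4.

The band holds at all bandwidths at once, so it controls the family-wise error over coarse and fine splits.

### 2.4 Finding all significant layers

Let $\mathbf X$ be a data matrix with observations as rows, and let $Y=\mathbf X\mathbf X^\top$. For a matrix $\Theta'$ whose rows are candidate labels, put $\Delta=(s/L)\Theta'\Theta'^\top$ and

$$\Lambda(\Theta',Y)=\det(I+\Delta)^{-L/2}\exp\big\{\tfrac12\langle I-(I+\Delta)^{-1},Y\rangle\big\}. \tag{3}$$

Let $\pi_1,\pi_2,\dots$ enumerate the finitely supported laws with rational atoms and weights, in all dimensions.

**Algorithm** (for $n\ge8$). For each $j\le\lceil\log n\rceil$:

1. Hold out samples of sizes $r=\lceil n^{1/6}\rceil$ and $m=\lceil n/(j+1)\rceil$. Let $\mathbf X$ contain the other $n_0$ observations.
2. Draw $\hat\Theta$ with probability proportional to $\Lambda(\hat\Theta,Y)\,\pi_j^{\otimes n_0}(\hat\Theta)$, using $s=\sqrt{L/n}$.
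3. Draw a uniform unit vector $u$. Let $v$ be $\mathbf X^\top\hat\Theta u$ scaled to unit length, or zero if it vanishes.
4. Compute $\hat k$ on the held-out samples at level $\alpha/\lceil\log n\rceil$, with $h(x)=\langle v,x\rangle x/(j\sqrt{mL})$.

Return the largest of these values, $\widehat K$.

**Theorem 4.**

1. For every $F$, $L$ and $n\ge8$, we have $\mathbb P(\widehat K>\kappa(F))\le\alpha$.
2. Assume (1) with standard noise, with $\lambda$ not a threshold, and with $\alpha=\alpha_n\ge1/\log n$. Then $\mathbb P(\widehat K\ge k(\lambda))\to1$.
3. If in addition the noise is Gaussian and $\alpha_n\to0$, then $\mathbb P(\widehat K=k(\lambda))\to1$.

Proof: See Section S5.

The algorithm serves to show that the limit of Theorem 2 is attainable. Step 2 may take exponential time, and the band is very conservative at moderate $n$. We make no claim at the thresholds themselves.

## 3 Applications

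For $K\ge2$, the definition of $\Phi_\lambda$ and (4) below give

$$\lambda_1=\inf_{\Gamma\ne0}\frac{|\Gamma|^2}{4\psi(\Gamma)}\le\|\Sigma\|^{-2}.$$

The right side is the spectral threshold of Baik, Ben Arous and Péché (2005). Section S1 shows that the maximizer of $\Phi_\lambda$ is unique for all but countably many $\lambda$. When it is unique, it commutes with the symmetries of $\pi$.

### 3.1 Inline, equidistant and generic means

Valk and Cybis (2018) simulate two designs, and both have a single threshold. For inline means, the span of the centres is a line. For equidistant means with equal weights, the symmetry group acts irreducibly on that span. In both cases $k(\lambda)$ jumps directly from $1$ to $K$.

The same holds, for any fixed weights, for almost every configuration of centres. By Theorem 1, an intermediate layer forces every block centroid to be orthogonal to every within-block difference. This is a nontrivial polynomial condition.

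For two equal groups at $\pm1$, we have $2\psi'(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma G)\le\gamma$, so $\lambda_1=1$. In terms of the group means, the boundary is $n|\mu_1-\mu_2|^4=16L$.

### 3.2 Nested means

Intermediate layers can arise when different splits are carried by different features. Suppose that $\theta$ has independent symmetric coordinates $\pm\beta_j$, with $\beta_1>\dots>\beta_d>0$. Then the unique maximizers are diagonal and the problem separates. The tree is binary of depth $d$, with $\lambda_j=\beta_j^{-4}$.

The layers can also interact. Give the centres $(-1,0),(1,1),(1,-1)$ the weights $\frac12,\frac14,\frac14$. A unique maximizer has the form $\operatorname{diag}(q_1,q_2)$.

Revealing the first coordinate in the fixed-point equation (5) gives $q_2\le\lambda q_2/2$. So $q_2=0$ for $\lambda<2$, and $\lambda_1=1$. For $\lambda_1<\lambda<\lambda_2$, the inequality in (5) gives $\lambda(1+q_1)/4\le1$, where $q_1$ is positive and nondecreasing. Hence $2\le\lambda_2<4$. The second split becomes significant strictly before the spectral threshold of the second principal component, which is $4$.

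## Supplementary material

Constants $C,c>0$ do not depend on $n$ or $L$. We write w.h.p. for "with probability tending to one".

### S1 The variational problem

Let $\bar\theta=\mathbb E[\theta\mid y]$ and $S=\operatorname{Cov}(\theta\mid y)$. The function $\psi$ is smooth up to the boundary of the positive semidefinite cone. The Gaussian channel identities (Payaró and Palomar, 2009) read

$$\nabla\psi=\tfrac12\mathbb E\,\bar\theta\bar\theta^\top,\qquad \nabla^2\psi[N,N]=\tfrac12\mathbb E\operatorname{tr}(SNSN). \tag{4}$$

Also $\psi(\Gamma)=\frac12\langle\Gamma,\Sigma\rangle-I(\theta;y)$, and the mutual information lies in $[0,\log K]$. So maximizers of $\Phi_\lambda$ exist and satisfy $|Q-\Sigma|^2\le4\lambda^{-1}\log K$.

At a maximizer, with $\Gamma=\lambda Q$, the direction $\mathbb E\bar\theta\bar\theta^\top-Q$ is feasible and proportional to the gradient. The gradient therefore vanishes. Together with the second-order condition, this gives

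$$Q=\mathbb E\,\bar\theta\bar\theta^\top,\qquad \lambda\,\mathbb E\operatorname{tr}(SNSN)\le|N|^2\quad(N\succeq0). \tag{5}$$

We need one known limit theorem. Let $\Theta$ have rows $\theta_i$, and write $R(\Theta,\Theta')=\Theta^\top\Theta'/n$. Let $W$ be a symmetric Gaussian matrix whose entries have variance one off the diagonal and two on it. Set

$$\mathcal H(\Theta')=\tfrac12\sqrt{\lambda/n}\,\langle W,\Theta'\Theta'^\top\rangle+\tfrac{\lambda n}2|R(\Theta,\Theta')|^2-\tfrac{\lambda n}4|R(\Theta',\Theta')|^2 .$$

For $A\succeq0$ and independent standard Gaussian vectors $G_i$, define

$$f_n(\lambda,A)=\frac1n\mathbb E\log\int e^{\mathcal H(\Theta')+\sum_i(\theta_i^\top A\theta_i'+G_i^\top A^{1/2}\theta_i'-\theta_i'^\top A\theta_i'/2)}\,\pi^{\otimes n}(d\Theta').$$

Then

$$f_n(\lambda,A)\to f(\lambda,A):=\max_{Q\succeq0}\{\psi(A+\lambda Q)-\lambda|Q|^2/4\}. \tag{6}$$

See Lelarge and Miolane (2019) for $A=0$, and Mourrat (2020) and Reeves (2020) in general.

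**Proof of Theorem 1.** We first show that any maximizers $Q$ at $\lambda$ and $Q'$ at $\lambda'>\lambda$ satisfy

$$Q\preceq Q'. \tag{7}$$

The gradient $\nabla_Af_n$ is half the second-moment matrix of the posterior mean of $\theta_1$. It increases with $A$, because a larger $A$ is more informative. By (6), for $A,N\succeq0$ and $t>0$,

$$f(\lambda,tN)-f(\lambda,0)\le f(\lambda,A+tN)-f(\lambda,A).$$

By (4) and (5), the left side is at least $\frac t2\langle Q,N\rangle+O(t^2)$. By convexity of the squared norm,

$$f(\lambda,A)\le f(\lambda',0)+\frac{|A|^2}{4(\lambda'-\lambda)}\quad\text{for all }A\succeq0,$$

with equality at $A=(\lambda'-\lambda)Q'$. For this $A$, the right side of the previous inequality is at most $\frac t2\langle Q',N\rangle+O(t^2)$. This proves (7).

Thus the ranges of the maximizers are nested and change finitely often. Moreover, the maximizer is unique at every continuity point of a monotone selection, hence outside a countable set.

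By (4) and (5), $|Q|\le C\lambda|Q|$, so $Q=0$ for small $\lambda$. The range of $Q$ lies in that of $\Sigma$, and $Q\to\Sigma$ as $\lambda\to\infty$. So the two ranges agree for large $\lambda$.

Finally, let $V$ be the range of $Q$ and write $\theta=a+b$ with $a=P_V\theta$. By (5), $\mathbb E[b\mid y]=0$. The law of $y$ depends on $\theta$ only through $a$, and distinct Gaussian translates are linearly independent. Hence $\mathbb E[b\mid a]=0$. ∎

Put $\Sigma_a=\mathbb E[bb^\top\mid a]$. The $V^\perp$ block of $S$ is then $\mathbb E[\Sigma_a\mid y]$.

**Lemma 1.** Let $\lambda_j<\lambda<\lambda'<\lambda_{j+1}$. At any maximizer of $\Phi_\lambda$, every $d\times d$ matrix $N$ with range in $V_j^\perp$ satisfies

$$\mathbb E\operatorname{tr}(N^\top SNS)\le|N|^2/\sqrt{\lambda\lambda'}.$$

*Proof.* Put $N_1=(NN^\top)^{1/2}$ and $N_2=(N^\top N)^{1/2}$. The singular value decomposition and the Cauchy–Schwarz inequality bound the left side by $\prod_{i=1,2}\{\mathbb E\operatorname{tr}(SN_iSN_i)\}^{1/2}$. For $N_2$, use (5).

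For $N_1$, the expectation equals $\mathbb E|N_1^{1/2}\mathbb E[\Sigma_a\mid y]N_1^{1/2}|^2$. By (7) and Jensen's inequality, this can only increase on passing to a maximizer at $\lambda'$. There (5) bounds it by $|N|^2/\lambda'$. ∎

### S2 Estimates on the exponential scale

In S2 and S3 we require only that $ns^2/L\to\lambda$, so that we may change the sample size. Write $Z_\pi(Y)=\int\Lambda(\Theta',Y)\pi^{\otimes n}(d\Theta')$, and let $\mu_Y$ be the corresponding probability measure on $\Theta'$. In this section the noise is standard.

**Lemma 2.** Let $g\in\{1,2\}$ and let $\pi'$ be finitely supported. Let $\mathcal S$ be a nonempty set of $g$-tuples of label matrices, which may depend on $\Theta$. With integrals taken against the product of copies of $\pi'$,

$$\log\int_{\mathcal S}\prod_{l\le g}\Lambda(\Theta^l,Y)=\mathbb E_W\log\int_{\mathcal S}e^{\sum_l\mathcal H(\Theta^l)}+o_P(n).$$

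*Proof.* Put $\varepsilon=\sqrt{n/L}$. The matrix $\Delta$ has bounded rank and norm $O(\varepsilon)$. Let $\Xi$ be the noise matrix. The usual sub-Gaussian covariance bound gives $\|\Xi\Xi^\top-LI\|\le C\sqrt{nL}$ w.h.p. The signal–noise cross term in $Y$ has norm $O_P(n\sqrt s)=o_P(\sqrt{nL})$. Hence $\|Y-LI\|\le C\sqrt{nL}$ w.h.p. Expanding (3) gives, uniformly in $\Theta'$,

$$\begin{aligned}\log\Lambda&=\tfrac12\langle\Delta,Y-LI\rangle-\tfrac L4|\Delta|^2+o_P(n)\\&=\tfrac12\langle\Delta,\Xi\Xi^\top-LI\rangle+\tfrac{\lambda n}2|R(\Theta,\Theta')|^2-\tfrac{\lambda n}4|R(\Theta',\Theta')|^2+o_P(n).\end{aligned} \tag{8}$$

Drop the remainder and condition on $\Theta$. Each column $\zeta$ of $\Xi$ contributes to the exponent a term $u=\frac12\langle\sum_l\Delta^l,\zeta\zeta^\top-I\rangle$, and $u/\varepsilon$ is uniformly subexponential.

Let $\nu$ be any probability measure on $\mathcal S$ independent of this column. Then $\mathbb E(\log\nu(e^u))^2=O(\varepsilon^2)$. By the Efron–Stein inequality, the log-integral has variance $O(L\varepsilon^2)=O(n)$.

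For $0\le t\le1$, the third derivative of $\log\nu(e^{tu})$ is bounded by $8\nu(|u|^3e^{|u|})\nu(e^{|u|})$, which has mean $O(\varepsilon^3)$. Replace the matrices $\zeta\zeta^\top-I$, one at a time, by Gaussian matrices with the same covariance. The expectation changes by $O(L\varepsilon^3)=o(n)$. The sum of these matrices has the law of $\sqrt L\,W$ except on the diagonal, which contributes $O(\sqrt n)$ in expectation. ∎

The next lemma extends to matrix overlaps the constrained interpolation that El Alaoui and Krzakala (2018) use in rank one. For $Q\succeq0$ and orthogonal $O$, let $D(Q,O)\ge0$ be the Kullback–Leibler divergence of the law of $(\lambda Q)^{1/2}\theta+G$ from that of $(\lambda Q)^{1/2}O\theta'+G$, where $\theta'\sim\pi'$.

**Lemma 3.**

(a) $n^{-1}\log Z_\pi(Y)\to\max\Phi_\lambda$ in probability.

(b) For every compact set $\mathcal R$ of $d\times d$ matrices,

$$\frac1n\log\int_{R(\Theta,\Theta')\in\mathcal R}\Lambda\,d\pi'^{\otimes n}\le\max_{QO\in\mathcal R}\{\Phi_\lambda(Q)-D(Q,O)\}+o_P(1).$$

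(c) Let $Q$ maximize $\Phi_\lambda$. Given $(\theta,y)$, with $\Gamma=\lambda Q$, draw $\theta^1,\theta^2$ independently from the posterior given $y$. For every function $\chi$ of three labels and every $\epsilon>0$, there are $\delta,c>0$ with the following property. W.h.p., $\mu_Y^{\otimes2}$ gives mass at most $e^{-cn}$ to the pairs for which $R(\Theta,\Theta^1)$, $R(\Theta,\Theta^2)$ and $R(\Theta^1,\Theta^2)$ are within $\delta$ of $Q$ and

$$\Big|\frac1n\sum_i\chi(\theta_i,\theta_i^1,\theta_i^2)-\mathbb E\chi(\theta,\theta^1,\theta^2)\Big|\ge\epsilon .$$

*Proof.* Changing one row of $\Theta$ changes $\mathcal H$ by $O(1)$. So (a) follows from Lemma 2, bounded differences and (6).

For (b) and (c), put $\rho=QO$ and $q=O^\top QO$. Write $R^{ll'}=R(\Theta^l,\Theta^{l'})$, with $\Theta^0=\Theta$. Suppose that on $\mathcal S$ we have $|R^{0l}-\rho|\le\delta$, and also $|R^{12}-q|\le\delta$ if $g=2$. Then

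$$|R^{0l}|^2\le2\langle\rho,R^{0l}\rangle-|Q|^2+\delta^2 .$$

Let $\phi(t)$ be $n^{-1}$ times the expected log-integral over $\mathcal S$, given $\Theta$, of the exponential of

$$\sum_l\Big[\tfrac12\sqrt{\tfrac{t\lambda}n}\langle W,\Theta^l\Theta^{l\top}\rangle-\tfrac{t\lambda n}4|R^{ll}|^2+\sqrt{1-t}\sum_iG_i^\top(\lambda Q)^{1/2}O\theta_i^l-\tfrac{(1-t)\lambda n}2\langle q,R^{ll}\rangle+\lambda n\langle\rho,R^{0l}\rangle\Big].$$

Let $\hat R^{ll'}$ be the overlaps between two independent tuples drawn from the associated Gibbs measure. Gaussian integration by parts gives

$$\phi'(t)=\frac\lambda4\,\mathbb E\Big[g|Q|^2+\sum_{l\ne l'}|R^{ll'}-q|^2-\sum_{l,l'}|\hat R^{ll'}-q|^2\Big]\le\frac{g\lambda}4|Q|^2+C\delta^2 .$$

Put $y_i=(\lambda Q)^{1/2}\theta_i+G_i$ and $z_i^l=(\lambda Q)^{1/2}O\theta_i^l$. By Lemma 2,

$$\frac1n\log\int_{\mathcal S}\prod_l\Lambda\le\frac1n\mathbb E_G\log\int_{\mathcal S}\prod_{i,l}e^{\langle y_i,z_i^l\rangle-|z_i^l|^2/2}-\frac{g\lambda}4|Q|^2+C\delta^2+o_P(1). \tag{9}$$

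For (b), take $g=1$ and remove the constraint on the right. The integral factorizes, and the first term tends to $\psi(\lambda Q)-D(Q,O)$. Cover $\mathcal R$ by finitely many $\delta$-balls centred in $\mathcal R$, and let $\delta\to0$.

For (c), take $g=2$, $O=I$ and $\pi'=\pi$. On the right of (9), bound the indicator of each one-sided deviation by $\exp\{\pm x\sum_i(\chi_i-\mathbb E\chi)-xn\epsilon\}$, with $x>0$. The integral factorizes again. Hoeffding's lemma bounds (9) by

$$2\max\Phi_\lambda+Cx^2-x\epsilon+C\delta^2+o_P(1).$$

Choose $x$ small, then $\delta$ small, and use (a). ∎

### S3 Proof of Theorem 2

The noise is now Gaussian. Consider the *auxiliary model*, in which $U$ has independent $N(0,1/L)$ entries. Given $\Theta$, its columns are independent $N(0,I+(s/L)\Theta\Theta^\top)$ vectors. So in this model $Z_\pi(Y)$ is the density of the data relative to pure noise, and $\mu_Y$ is the posterior.

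**Lemma 4.** The laws of $(\Theta,\mathbf X)$ for uniform $U$ and in the auxiliary model differ by $o(1)$ in total variation.

*Proof.* The Gaussian $U$ is a uniform $U$ multiplied on the right by an independent matrix $I+O_P(L^{-1/2})$. Condition on that matrix and on $\Theta$.

Only the projection of $\mathbf X$ on the column space of $\Theta$ carries signal. By rotation invariance its Gram matrix, which has bounded size, is sufficient. This Gram matrix is the sum of a central Wishart matrix with $L-d$ degrees of freedom and an independent contribution from $d$ signal columns.

The latter contribution differs between the two models by $O_P(snL^{-1/2})=o_P(\sqrt L)$. The centred Wishart matrix, divided by $\sqrt L$, converges in total variation to a nondegenerate Gaussian. So the shift is negligible. ∎

We may therefore use Bayes identities in any statement about $(\Theta,Y)$ that holds w.h.p.

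**Part 1.** Since $\mathbb P_\pi$ is unchanged by orthogonal maps of $\pi$, it suffices to compare $\pi$ with $\pi_0=\pi^\lambda$. Contiguity passes to subsamples. By slightly increasing $n$, we may assume that $\Phi_\lambda$ has a unique maximizer $Q$. Let $V$ be its range.

All statistics below depend on the data only through $Y$. We can therefore align $U$ and $V$ with the coordinate axes. The columns of $\mathbf X$ corresponding to $V^\perp$ form the matrix $\sqrt sJ$, where $J=B+s^{-1/2}\Xi_2$, the rows of $B$ are the $b_i$, and $\Xi_2$ is noise. Let $Y_-$ be the Gram matrix of the other columns. Then

$$Y=Y_-+sJJ^\top,\qquad Y_0:=Y_-+\Xi_2\Xi_2^\top,$$

and $Y_0$ has the law of the Gram matrix under $\pi_0$.

Write $\mu=\mu_{Y_-}$ and $\tau(\Theta')=\Lambda(\Theta',Y)/\Lambda(\Theta',Y_-)$. By (3),

$$d\mu_Y=\frac{\tau\,d\mu}{\mu(\tau)},\qquad 1\le\tau(\Theta')\le\exp\Big\{\frac{\lambda+o(1)}{2n}|J^\top\Theta'|^2\Big\}. \tag{10}$$

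*Step 1: it suffices to prove $\mu(\tau)=O_P(1)$.* Let $\mathcal L=Z_\pi/Z_{\pi_0}$. Both $Z_\pi$ and $Z_{\pi_0}$ increase with $Y$ in the semidefinite order. Hence

$$\mathcal L(Y)\le\mu(\tau)\,\frac{Z_{\pi_0}(Y_0)}{Z_{\pi_0}(Y_-)}\,\mathcal L(Y_0).$$

Given $Y_-$, the middle factor has mean at most $\max\det(I+\Delta)^{d/2}=1+o(1)$. By Lemma 4 and Markov's inequality, both $\mathcal L(Y_0)$ and $1/\mathcal L(Y)$ are $O_P(1)$. If $\mu(\tau)=O_P(1)$, it follows that $\log\mathcal L$ is tight under both laws. This gives mutual contiguity.

*Step 2: a rough bound.* By Lemma 3(a,b), for each $\delta>0$ there is $c>0$ such that w.h.p.

$$\mu_Y\{\Theta':|RR^\top-Q^2|>\delta\}\le e^{-cn},\qquad R=R(\Theta,\Theta'). \tag{11}$$

Since $Q$ vanishes on $V^\perp$ and $s\to\infty$, a draw from $\mu_Y$ has $|J^\top\Theta'|=o_P(n)$. Then (10) gives $\log\mu(\tau)=o_P(n)$.

*Step 3: breaking label symmetries.* We use the pinning argument of Montanari (2008). Let $t_n\to\infty$ be any integer sequence with $t_n=o(n)$. In the auxiliary model, the chain rule gives

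$$\sum_{t<t_n}I(\theta_{t+1};\theta_n\mid Y,\theta_1,\dots,\theta_t)\le\log K.$$

Choose a deterministic $t<t_n$ whose term is at most $t_n^{-1}\log K$. Let $\nu$ be $\mu_Y$ conditioned on $\theta'_i=\theta_i$ for all $i\le t$. Let $\omega$ be the $\mu_Y$-mass of this event. In the auxiliary model $\mathbb E\omega^{-1}\le K^t$, so $\omega^{-1}=O_P(K^{t_n})$. In particular, the exponential bounds in (11) and Lemma 3(c) also hold for $\nu$.

Let $M$ be the mean of $\nu$, with rows $m_i$, and let $\Theta^1,\Theta^2,\dots$ be independent draws from $\nu$. By exchangeability and Pinsker's inequality, the covariance matrix of $\nu$ has Frobenius norm $o_P(n)$. Therefore

$$A^\top(\Theta^1-M)=o_P(n) \tag{12}$$

for every $n\times d$ matrix $A$ with bounded rows that is conditionally independent of $\Theta^1$ given $\nu$.

Thus $R(\Theta^1,\Theta^2)=M^\top M/n+o_P(1)$, and $M^\top M$ is positive semidefinite. By Bayes' rule, $(\Theta^1,\Theta^2)$ and $(\Theta,\Theta^1)$ have asymptotically the same law. With (11), this shows that $M^\top M/n$, $R(\Theta^1,\Theta^2)$ and $R(\Theta,\Theta^1)$ all tend to $Q$ in probability.

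Lemma 3(c) now identifies all empirical averages involving $\Theta$ and two draws. Expand the following quadratic form, and write each $m_i$ as an average over a further draw. For $N$ with range in $V^\perp$, we obtain

$$\frac1n\sum_i(\theta_i^1-m_i)^\top N^\top\Sigma_{a_i}N(\theta_i^1-m_i)\to\mathbb E\operatorname{tr}(N^\top SNS) \tag{13}$$

in probability.

*Step 4: resampling the fine structure preserves the posterior mean.* Keep the $a_i$ and $Y_-$, and resample $(B,\Xi_2)$ independently. Denote the resulting objects by $\tilde\tau,\tilde\omega,\tilde\nu,\tilde M$. By (10),

$$d\tilde\nu/d\mu_Y\le\tilde\omega^{-1}\tilde\tau\,\mu(\tau).$$

By Steps 2 and 3, this bound is $e^{o_P(n)}$ on a set of $\tilde\nu$-mass $1-o_P(1)$.

By Bayes' rule, (11) also holds with $\Theta^1$ in place of $\Theta$. Hence an independent draw $\tilde\Theta^1\sim\tilde\nu$ satisfies $|R(\Theta^1,\tilde\Theta^1)|\to|Q|$. Applying (12) to both draws gives $|M^\top\tilde M|/n\to|Q|$. Consequently

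$$|MM^\top-\tilde M\tilde M^\top|^2=|M^\top M|^2+|\tilde M^\top\tilde M|^2-2|M^\top\tilde M|^2=o_P(n^2).$$

The columns of $M$ and $\tilde M$ span at most $2d$ dimensions, so compactness yields

$$\min_{O\text{ orthogonal}}|M-\tilde MO|^2=o_P(n). \tag{14}$$

*Step 5: integrating out the fine structure.* Let $\mathcal F$ be generated by the $a_i$, by $Y_-$ and by the resampled variables. Both $\mu$ and $\tilde M$ are $\mathcal F$-measurable. Given $\mathcal F$, the rows of $J$ are independent, centred and uniformly sub-Gaussian, with covariances $\Sigma_{a_i}+I/s$ on $V^\perp$. In particular $|J^\top\tilde M|=O_P(\sqrt n)$.

Take $\lambda'$ as in Lemma 1, and fix $(\lambda\lambda')^{-1/2}<\sigma^2<\sigma_1^2<1/\lambda$. Let $\mathcal G$ be the set of $\Theta'$ for which some orthogonal $O$ makes the rows $e_i$ of $E=\Theta'-\tilde MO$ satisfy

$$\frac1n\sum_ie_i^\top N^\top\Sigma_{a_i}Ne_i\le\sigma^2|N|^2\quad\text{for all }N\text{ with range in }V^\perp.$$

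The set $\mathcal G$ is $\mathcal F$-measurable, and we choose $E=E(\Theta')$ to be $\mathcal F$-measurable as well. By (13), (14) and Lemma 1, $\nu(\mathcal G)\to1$ in probability.

For $\Theta'\in\mathcal G$ and $|N|\le1$, independence of the rows of $J$ gives

$$\log\mathbb E[e^{\langle N,J^\top E\rangle}\mid\mathcal F]\le\tfrac n2(\sigma^2+o(1)+C|N|)|N|^2.$$

Apply Chernoff's bound over a fine finite net of directions. For a small fixed $\delta>0$, it gives

$$\mathbb P(|J^\top E|\ge x\mid\mathcal F)\le Ce^{-x^2/(2n\sigma_1^2)},\qquad 0\le x\le2\delta n. \tag{15}$$

W.h.p. the set $\mathcal G\cap\{|J^\top\Theta'|\le\delta n\}$ has $\mu_Y$-mass at least $\omega/2$, and $|J^\top E|\le2\delta n$ on it. Fix $\beta$ with $\lambda<\beta<\sigma_1^{-2}$. Since $|J^\top\Theta'|\le|J^\top E|+|J^\top\tilde M|$, inequality (10) gives w.h.p.

$$\mu(\tau)\le\frac2\omega\,e^{C|J^\top\tilde M|^2/n}\int_{\mathcal G}e^{\beta|J^\top E|^2/(2n)}\,\mathbf 1\{|J^\top E|\le2\delta n\}\,d\mu .$$

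By (15), the integral has bounded conditional expectation. Hence $\mu(\tau)=O_P(K^{t_n})$. The sequence $t_n$ may diverge arbitrarily slowly, so $\mu(\tau)=O_P(1)$. This proves Part 1.

**Part 2.** By discarding a small fraction of the sample, we may assume that both potentials have unique maximizers, $Q$ and $Q'$, with unchanged ranges. Name the mixtures so that the maximum for $\pi$ is at least that for $\pi'$.

Suppose that $D(Q,O)=0$ for some $O$. Then $Q^{1/2}O\theta'$ has the law of $Q^{1/2}\theta$. So the potential of $\pi'$ at $O^\top QO$ equals the maximum for $\pi$, which forces $Q'=O^\top QO$. But then $O$ carries $(\pi')^\lambda$ to $\pi^\lambda$, contrary to assumption.

By compactness and Lemma 3(a,b), it follows that $Z_\pi\ge e^{cn}Z_{\pi'}$ w.h.p. under $\mathbb P_\pi$. Under $\mathbb P_{\pi'}$ this event has probability at most $e^{-cn}+o(1)$, by Markov's inequality and Lemma 4. ∎

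### S4 Proof of Theorem 3

Let $a=\mathbb P(\mathcal E)$, which we may assume positive. Write $H_j(x)=\langle x,h(X_j')\rangle$. Let $\mathbb E^*$ be expectation over the primed sample conditional on $\mathcal E$. This conditional law has density at most $1/a$.

*Truncation.* Put $v(x)=m\,\mathbb E[H_1(x)^2;\,|H_1(x)|\le1/r]$, and define

$$\bar H_j(x)=H_j(x)\,\mathbf 1\{|H_j(x)|\le1/r,\ v(x)\le2\}.$$

If $v(x)>2$, Chebyshev's inequality shows that row $x$ meets the first two conditions of $\mathcal E$ with probability at most $2/r^2$. Set

$$f(x)=m\,\mathbb E\bar H_1(x),\qquad c(x,x')=m\,\mathbb E\bar H_1(x)\bar H_1(x'),\qquad \rho=\|c\|_{L^2(F\otimes F)}.$$

Given the primed sample, let $p$ be the probability that two fresh rows violate a condition of $\mathcal E$. The event $\mathcal E$ involves $\lfloor r/2\rfloor$ disjoint pairs of rows, so

$$\mathbb E^*p\le a^{-1}\mathbb E\,p(1-p)^{\lfloor r/2\rfloor}\le2/(ar).$$

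The sum $\sum_j\bar H_j(x)\bar H_j(x')$ has mean $c(x,x')$ and variance at most $2/r^2$. Its absolute value is at most $1/r$ when the pair violates no condition. Since $|c|\le2$,

$$\rho\le\frac1r+\frac{\sqrt{2/a}}r+2\sqrt{\frac2{ar}}\le\frac5{\sqrt{ar}}. \tag{16}$$

The process $\zeta=\sum_j\bar H_j-f$ has covariance kernel $c_0=c-f\otimes f/m$. Both $c_0$ and $f\otimes f$ are positive semidefinite. Hence $\|c_0\|_2\le\rho$ and $\|f\|_2^2/m\le\rho$.

*The function $f$ is nearly linear.* In $L^2(F)$ we have $\|\mathbb E^*\zeta\|_2^2\le\rho/a$ and $\mathbb E^*\|\zeta\|_2^2\le2/a$. Also

$$\mathbb E^*F\Big\{\sum_jH_j\ne\sum_j\bar H_j\Big\}\le\frac2{ar}+\frac2{ar^2}\le\frac3{ar}.$$

Average the linear function $\sum_jH_j$ over $N=\lceil\sqrt r\rceil$ independent primed samples drawn from the conditional law. Some realization $\langle w,\cdot\rangle$ of this average satisfies

$$\int\min(1,|\langle w,x\rangle-f(x)|)\,dF\le\frac{3N}{ar}+\sqrt{\frac\rho a+\frac2{aN}}\le\frac9{ar^{1/4}}. \tag{17}$$

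*The characteristic function.* Let $\Pi(x)=\prod_j(1+\mathrm it\bar H_j(x))$. We use independence of the factors and the inequality $|z^m-z'^m|\le m|z-z'|\max(|z|,|z'|)^{m-1}$. They give $\mathbb E|\Pi(x)|^2\le e^{2t^2}$ and

$$|\operatorname{Cov}(\Pi(x),\Pi(x'))|\le t^2e^{2t^2}|c_0(x,x')|,\qquad |\mathbb E\Pi(x)-e^{\mathrm itf(x)}|\le\frac{t^2f(x)^2}{2m}e^{t^2}.$$

Let $\varphi_f$ be the characteristic function of $f(X)$. Then $r^{-1}\sum_i\Pi(X_i)$ estimates $\varphi_f(t)$ with variance at most $e^{2t^2}(1/r+t^2\rho)$ and bias at most $t^2e^{t^2}\rho/2$.

On $\mathcal E$, this average equals $\hat\varphi(t)$ outside an event of probability at most $2/r$. On that event the two differ by at most $2e^{t^2/2}$. By the Cauchy–Schwarz inequality and (16),

$$\mathbb E\big[\mathbf 1_{\mathcal E}|\hat\varphi(t)-\varphi_f(t)|\big]\le9e^{2t^2}r^{-1/4}. \tag{18}$$

By (17), the same bound holds for the characteristic function of $\langle w,X\rangle$, with $27$ in place of $9$. Since $e^{2T^2}=r^{1/8}$, Fourier inversion and Markov's inequality give the band for all $b$ at once.

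*Counting.* Gaussian smoothing preserves unimodality (Ibragimov, 1956). So $p_b$ is a sum of at most $\kappa(F)$ nonnegative unimodal functions. Choose a mode of each. If $k>\kappa(F)$, one of the $k$ intervals cut out by the $u_i'$ contains none of these modes. For that interval,

$$p_b(u_i)\le p_b(u'_{i-1})+p_b(u_i'),$$

where a missing endpoint contributes zero. When the band holds, this contradicts (2). ∎

### S5 Proof of Theorem 4

Part 1 follows from Theorem 3, applied conditionally on Steps 1–3 of each run, and a union bound. Part 3 follows from Part 2 and the Corollary, because the algorithm depends only on inner products.

For Part 2, rescale $\pi$ so that $\lambda=1$. We may assume $k(\lambda)\ge2$. Call a pair of centres *separated* if they lie in different blocks of the current layer.

*The direction.* Let $Q$ be any maximizer of $\Phi_1$, with range $V$. By Theorem 1, $\Sigma$ preserves $V$ and $V^\perp$ and is invertible on $V$. So $Q\Sigma(c_k-c_l)\ne0$ for every separated pair.

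Let $\mathcal R$ consist of the matrices $\rho$, in a fixed large ball, with $|\rho^\top\Sigma(c_k-c_l)|\le\delta$ for some separated pair. For small $\delta$, compactness shows that $\max_{QO\in\mathcal R}\Phi_{\lambda'}(Q)$ lies below $\max\Phi_{\lambda'}$ by a fixed gap, for all $\lambda'$ near $1$.

By (8), a small change in the atoms and weights of the prior changes $n^{-1}\log Z$ by a small amount w.h.p. Fix a large $j$ for which $\pi_j$ is this close to $\pi$. The training sample has $\lambda'=j/(j+1)$. Lemma 3(a,b) then gives $R:=R(\Theta,\hat\Theta)\notin\mathcal R$ w.h.p.

Since $\|Y-LI\|=o_P(L)$ and $\|\Xi U\|=O_P(\sqrt n)$,

$$z:=\sqrt s\,U^\top v=\sqrt{\lambda'}\,\frac{Ru}{|\hat\Theta u|/\sqrt{n_0}}+o_P(1).$$

Thus $|z|^2\le\|\Sigma\|+o_P(1)$. As $u$ is uniform, $|\langle c_k-c_l,\Sigma z\rangle|$ is bounded away from zero in probability for separated pairs. Conditioning on the training stage and passing to subsequences, we may assume that $z$ converges. Its limit gives $\langle\theta,\Sigma z\rangle$ at least $k(\lambda)$ distinct values.

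*The event $\mathcal E$.* Let $\Omega=I+sU\Sigma U^\top$ be the covariance of $X$. For each fixed $p$, the $L^p$ norm of a linear form in $X$ is at most a constant times its standard deviation. Also $v^\top\Omega v\le C$.

W.h.p. all $r$ rows satisfy $x^\top\Omega x\le3L$. For such $x$,

$$m\,\mathbb EH_1(x)^2\le C/j^2\le\tfrac12,\qquad \mathbb EH_1(x)^4\le C/m^2,$$

where $C$ does not depend on $j$. Moreover $\mathbb E[\langle v,X\rangle^2XX^\top]\preceq C\Omega$. Hence the conditional mean of the inner product of two distinct rows has second moment at most $C\operatorname{tr}\Omega^4/L^2=O(1/n)$. Its conditional variance is $O(1/n)$ for rows as above. Markov's inequality and a union bound give

$$\mathbb P(\mathcal E^c)=O(r^5/n)+o(1)\to0 .$$

*The limit.* For the same $x$, the truncation in S4 changes $m\,\mathbb EH_1(x)$ by at most $mr^3\,\mathbb EH_1(x)^4=o(1)$. Therefore

$$f(X)=\frac{\sqrt m}{j\sqrt L}\langle X,\Omega v\rangle+o_P(1)=\frac{\langle\theta,\Sigma z\rangle}{j\sqrt{j+1}}+o_P(1).$$

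By (18), for each fixed $b$, $\hat p_b$ converges uniformly in probability to the Gaussian smoothing of a law with at least $k(\lambda)$ atoms. Also $\eta_b\to0$. Take the $u_i$ at the atoms and the $u_i'$ at the midpoints between them. For a small fixed $b$, inequality (2) then holds w.h.p. ∎
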